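# Better Arms, More Failures: A Braess Paradox for the Infinite-armed Bernoulli Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the prior $F$ of an infinite-armed Bernoulli bandit is replaced by a stochastically larger one, which is disclosed to the player and may depend on the horizon $n$. We ask how much such an upgrade can increase the optimal expected number of failures $V$. It can multiply $V$ by more than $1.28$, and never by more than $4$. If the Bayes regret under $F$ is at most $R$, where $R\ge1$, the increase is at most $\kappa\sqrt{vR}+2v^{1/4}R^{3/4}+9R$. Here $v=V(1-V/n)$, and $\kappa=0.9025\ldots$ is best possible. For every prior whose right endpoint is below one and is not an atom, we determine the regret under the worst upgrade, as $n\to\infty$, within a factor $1.2763\ldots$, and both bounds are attained. For the uniform prior on $(0,1/2)$, an upgrade raises the regret from $O(\sqrt n\log^2n)$ to order $n^{2/3}$. For every beta prior and all large $n$, some upgrade raises $V$ by at least a fixed percentage.

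*Keywords:* Bandit problem, Bernoulli arms, Bayesian strategy, stochastic order, Braess paradox

## 1. Introduction

Infinitely many Bernoulli arms have success probabilities drawn independently from a known distribution $F$ on $[0,1]$. A player makes $n$ trials, each on a new arm or on one used before. Let $V_n(F)$ be the least possible expected number of failures. With $x^*=\inf\{t:F(t)=1\}$, the Bayes regret is $R_n(F)=V_n(F)-n(1-x^*)$.

Call $H$ an *upgrade* of $F$, written $H\succeq F$, if $H(t)\le F(t)$ for all $t$. Equivalently, $H$ arises by raising some success probabilities and lowering none. We study

$$\overline V_n(F)=\sup_{H\succeq F}V_n(H),\qquad \overline R_n(F)=\overline V_n(F)-n(1-x^*),$$

where $x^*$ is the endpoint of $F$. The player knows $H$ and plays optimally for it.

The question is suggested by Hung (2012), who treats arbitrary priors and interprets the arms as unreliable links leaving a router. He shows that the optimal long-run failure rate is $1-x^*$, which no upgrade can increase. Can repairing links nevertheless make an optimal router lose more of its $n$ packets, and how many more? A very poor link is recognized and dropped at once. After a partial repair it resembles a good link, and it holds up the search for one.

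The model goes back to Herschkorn et al. (1996) and Berry et al. (1997). Bonald and Proutière (2013) and Chan and Hu (2018) found the first-order behavior of $V_n(F)$ for priors with a power-law density at $1$. Wang et al. (2008) obtained regret bounds that also cover $x^*<1$. Monotonicity theorems for Bayesian bandits use orders that survive Bayesian updating, such as the likelihood ratio order (Berry and Fristedt, 1985; Yu, 2011). The ordinary stochastic order does not survive updating, so some failure of monotonicity is to be expected. Our subject is its size.

The cost of nearly optimal arms is familiar from gap-dependent bounds (de Heide et al., 2021). The closest gap-free result we know is that of Roy Chaudhuri and Kalyanakrishnan (2018). They bound the regret against the upper $q$-quantile by $O(1/q+\sqrt{(n/q)\log(qn)})$, without knowing the quantile. This yields the upper order in our Corollary 1 up to logarithms, but it gives neither sharp constants nor a comparison with $V_n(F)$. Harmful improvements also occur in traffic networks (Braess, 1968) and in semirandom inference (Moitra et al., 2016). We know of no previous determination of their size for the present problem.

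In Section 2 we prove bounds valid for all priors and horizons, including a square-root bound with its sharp constant. In Section 3 we evaluate the worst upgrade of a given prior with $x^*<1$. Beta priors are treated in Section 4, and Section 5 concludes.

## 2. The Cost of an Upgrade for Arbitrary Priors

### 2.1. Preliminaries

Write $\delta_x$ for the unit mass at $x$, and

$$I(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}.$$

Let $y_0=1.2564\ldots$ be the positive root of $e^y=1+2y$, and put

$$K=2(1-e^{-y_0})=1.4306\ldots,\qquad c_*=\frac K{\sqrt{y_0}}=1.2763\ldots,\qquad \kappa=\frac{c_*}{\sqrt2}=0.9025\ldots.$$

Fix a prior $F$ and a strategy, and number the arms in order of first use. Let $N_i$ be the number of trials on arm $i$, and set

$$\tau(p)=\sum_{i=1}^nE(N_i\mid p_i=p),\qquad 0\le p\le1.$$

This is a polynomial, and $\tau\ge1$. Given the other arms' outcome sequences and any external randomization, $N_i$ is a stopping time for the outcomes of arm $i$. By Wald's identity,

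$$\int\tau\,dF=n,\qquad E(\text{failures})=\int(1-p)\tau(p)\,dF(p).\tag{1}$$

The first lemma limits how strongly any strategy can favor one arm over another.

**Lemma 1.** *(i) If $0\le b<a\le1$, then $\tau(a)\le\{1+n(a-b)\}\tau(b)$.*

*(ii) For each $\eta>0$ there is a constant $L$, depending only on $\eta$, such that for $0<b<a<1$,*

$$\tau(a)\le\{L+(1+\eta)nI(a,b)\}\tau(b).$$

*Proof.* It suffices to compare $E_aT$ and $E_bT$ for a stopping time $T\le n$ of one Bernoulli sequence.

For (i), generate the two sequences from common uniform variables. The stopping times differ only if the sequences differ by the time the $b$-sequence is stopped. This has probability at most $(a-b)E_bT$, and the stopping times differ by at most $n$.

For (ii), let $\ell_t$ be the likelihood ratio of $a$ to $b$ after $t$ observations. Let $Y$, independent of the observations, have the law of $\sup_{t\ge0}1/\ell_t$ under $P_a$. Then $Y\ge1$, and $P(Y>y)\le1/y$ by the maximal inequality. Also, under $P_a$, $\max(1,Y/\ell_1)$ has the law of $Y$; this is Lindley's equation for $\log Y$. Define

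$$m(z)=E\min(z,Y),\qquad \phi(z)=z-m(z)=E(z-Y)_+ .$$

Then $m(1)=1$ and $0\le m(z)\le\min(z,1+\log^+z)$. A change of measure gives

$$E_b\phi(z\ell_1)=E_a(z-Y/\ell_1)_+\le\phi(z)+E_a(1-Y/\ell_1)_+ .$$

The last term is at most $E_a\log\max(1,Y/\ell_1)-E_a\log(Y/\ell_1)=E_a\log\ell_1$. Therefore

$$E_b\phi(z\ell_1)\le\phi(z)+I(a,b).\tag{2}$$

Since $\phi(1)=0$, optional stopping gives $E_b\phi(\ell_{T\wedge t})\le I(a,b)E_bT$. Since $m$ grows at most logarithmically, there is $L=L(\eta)$ with $z\le L+(1+\eta)\phi(z)$ for all $z\ge0$. Hence

$$E_aT=\sum_{t=0}^{n-1}E_b(\ell_t;\,T>t)\le LE_bT+(1+\eta)nI(a,b)E_bT.\qquad\square$$

Apply part (i) to an optimal strategy, and let $\lambda=1-V_n(F)/n$. By (1), $\int(p-\lambda)\tau\,dF=0$, so $F[\lambda,1]>0$. If $\tau^*$ is the maximum of $\tau$ on $[\lambda,x^*]$, then $\tau(p)\ge\tau^*/\{1+n(x^*-p)\}$ for $p<\lambda$. Consequently,

$$\int(p-\lambda)_+\,dF\ \ge\ \int\frac{(\lambda-p)_+}{1+n(x^*-p)}\,dF .\tag{3}$$

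The next two lemmas supply our lower bounds. In the first, each good arm $p$ is hidden among inferior arms $b(p)$.

**Lemma 2.** *Let $0<\lambda<1$, let $H$ have no atom at $1$, and let $b(p)\in(0,\lambda)$ be a measurable function defined for $H$-almost every $p>\lambda$. Suppose that $H$ dominates, as a measure, the image under $b$ of*

$$\frac{p-\lambda}{\lambda-b(p)}\,\{L+(1+\eta)nI(p,b(p))\}\,dH(p),\qquad p>\lambda.\tag{4}$$

*Then $V_n(H)\ge n(1-\lambda)$.*

*Proof.* Lemma 1(ii) and the hypothesis give $\int(p-\lambda)_+\tau\,dH\le\int(\lambda-p)_+\tau\,dH$ for every strategy. Now use (1). $\square$

**Lemma 3.** *Let $H=(1-q)\delta_b+q\delta_a$, where $0<b<a<1$ and $0<q\le1/2$. If $k=qI(a,b)/(1-q)<1$, then*

$$V_n(H)\ge n(1-a)+(a-b)\left\{\frac{1-(1-k)^n}{k}-3n\sqrt q\right\}.$$

*Proof.* Let $P_0$ be the law under which all arms have parameter $b$. Let $z_{it}$ be the likelihood ratio of arm $i$ after $t$ trials in total, and set

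$$W_t=\prod_{i\le n}(1-q+qz_{it}),\qquad Z_t=\prod_{i\le n}\{1-q+qm(z_{it})\}.$$

Then $W_t$ is the density of the history under $H$ with respect to $P_0$.

A trial changes one factor of $Z_t$. That factor is at least $1-q$, and by (2) its conditional mean under $P_0$ falls by at most $qI(a,b)$. Thus $E_0Z_t\ge(1-k)^t$.

Let $i$ be the arm used at trial $t+1$. Since $m(z)\le z$ and $m(z)\le1+\sqrt z$,

$$\frac{Z_t}{W_t}\le\frac{1-q+qm(z_{it})}{1-q+qz_{it}}\le P(p_i=b\mid\text{history})+3\sqrt q .$$

Take expectations under $H$. Trial $t+1$ uses a $b$-arm with probability at least $(1-k)^t-3\sqrt q$, and summing over $t<n$ proves the lemma. $\square$

**Remark 1:** Eq. (4) of Hung (2012) states a lower bound on $V_n(F)$, namely $\min_c\{c\int_0^1F(t)\,dt+(n-c)\int_0^1F(t)^c\,dt\}$, which decreases under upgrades. We do not use it, because it fails for some priors. For $F=\frac12\delta_{1/2}+\frac12\delta_1$ it tends to infinity, whereas changing arms at every failure gives $V_n(F)\le1$.

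### 2.2. Strategies That Withstand Upgrades

All our upper bounds come from the following strategy.

- **The $(\beta,h)$-rate strategy** ($\beta>0$, $h\ge0$): Discard the current arm at the first $t$ for which its first $t$ trials contain more than $\beta t+h$ failures. Then take a new arm.

For $h=0$ this is the $\beta$-rate strategy discussed by Berry et al. (1997) and Hung (2012). Random-walk rules of this kind are also known from the search for a good arm among two types (Lai et al., 2011; Chandrasekaran and Karp, 2014). We will choose $\beta$ and $h$ from $F$ and $n$ alone, so the strategy need not know the upgrade.

Put $\theta=1-\beta$. Let $T\le\infty$ be the time at which an arm with parameter $p$ would be discarded, and let $S(p)=P_p(T=\infty)$. The function $S$ is nondecreasing. Wald's identity gives

$$(\theta-p)E_p\min(T,n)\le h+1.\tag{5}$$

For $p\in(0,1)$ with $p>\theta$, set

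$$g(p)=\frac{p(1-p)}{2(p-\theta)}+\frac13 .$$

For a Bernoulli outcome $X$ and $0<\gamma<3$, Bernstein's bound is $\log Ee^{\gamma(p-X)}\le p(1-p)\gamma^2/\{2(1-\gamma/3)\}$. Taking $\gamma=1/g(p)$ shows that $\exp\{(\text{failures}-\beta t)/g(p)\}$ is a supermartingale. Hence

$$S(p)\ge1-e^{-h/g(p)}\ge\frac h{h+g(p)}.\tag{6}$$

An upgrade can change the law of the time spent on inferior arms. To retain the sharp constant, we need a bound that holds whatever this law is.

**Lemma 4.** *Let $D$ be a sum of $N$ i.i.d. variables with values in $[0,\infty]$, where $N$ is independent of them and geometric on $\{0,1,\ldots\}$. If $P(D>n)=e^{-y}$, then*

$$E\min(D,n)\le n\,\frac{1-e^{-y}}y,$$

*with the limiting values at $y=0$ and $y=\infty$.*

*Proof.* Once a partial sum exceeds $s$, the remaining terms form a fresh copy of $D$. Thus $P(D>s+t)\ge P(D>s)P(D>t)$, as observed by Brown (1990). If $y=\infty$, this forces $D=0$. Otherwise $\Lambda(t)=-\log P(D>nt)$ is nondecreasing and subadditive, with $\Lambda(1)=y$. We claim that

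$$\int_0^s\{\Lambda(t)-yt\}\,dt\ge0,\qquad 0<s\le1.\tag{7}$$

For each $k\ge2$ there are $k$ uniform variables on $[0,1]$ with constant sum (Gaffke and Rüschendorf, 1981). Indeed, use pairs $U,1-U$ and, for odd $k$, one triple $U,U',3/2-U-U'$ with $U'=U+1/2\bmod1$. So an interval $J\subset[0,1]$ with midpoint $1/k$ carries $k$ uniform variables summing to $1$. By subadditivity, the average of $\Lambda$ on $J$ is at least $y/k$. That is, $\int_J\{\Lambda(t)-yt\}\,dt\ge0$.

Given $s$, choose $k\ge2$ with $1/k<s\le1/(k-1)$, and take $J=[2/k-s,s]$. Its left endpoint lies in $[0,1/k)$. If this endpoint is positive, repeat from it, necessarily with a larger $k$. The resulting intervals exhaust $(0,s]$, which proves (7).

Finally, $e^{-\Lambda(t)}-e^{-yt}\le-e^{-\Lambda(t)}\{\Lambda(t)-yt\}$. The nonincreasing function $e^{-\Lambda}$ is a mixture of indicators of initial intervals. By (7), the right side therefore has a nonpositive integral over $[0,1]$. $\square$

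For $A,B\ge0$, define

$$M(A,B)=\sup_{y>0}\,(A/y+B)(1-e^{-y}).$$

This function is homogeneous of degree one, and is nondecreasing and $1$-Lipschitz in each argument. The derivative of $(y_0/y+1)(1-e^{-y})$ is $e^{-y}\{1-y_0(e^y-1-y)/y^2\}$, which changes from positive to negative at $y_0$ and has no other zero. Hence

$$M(y_0B,B)=KB.\tag{8}$$

**Lemma 5.** *Let $0\le w\le S$ be measurable, with $w(p)=0$ for $p<\theta$. Suppose $\pi=\int w\,dF>0$, and put $a=\pi^{-1}\int pw(p)\,dF(p)$. Under every $H\succeq F$, the expected number of failures of the $(\beta,h)$-rate strategy is at most*

$$n(1-a)+M\!\left(n(a-\theta),\ \frac{(h+1)F[0,\theta)}{\pi}\right).$$

*Proof.* Give the arms independent pairs $p_i\le p_i'$ with marginal laws $F$ and $H$. Generate outcomes for both parameters from common uniform variables. The strategy sees the $p_i'$-outcomes, whose discarding times we call $T_i$.

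If the $p_i$-outcomes would never cause a discard, mark arm $i$ with probability $w(p_i)/S(p_i)$. Arms are then marked independently with probability $\pi$, and a marked arm is never discarded. Let $J$ be the first marked arm and $D=\sum_{i<J}T_i$. Lemma 4 applies to $D$. Moreover, $p_J$ is independent of $D$ and has mean $a$.

The expected number of failures is $n(1-\theta)+E\sum_i(\theta-p_i')N_i$. Since $N_J=(n-D)_+$, arm $J$ contributes at most $-(a-\theta)\{n-E\min(D,n)\}$ to the last term.

For the other arms, let $O_i=\{J\ge i,\ \sum_{j<i}T_j\le n\}$. This event depends only on earlier arms, and $N_i\le1_{O_i}\min(T_i,n)$. By (5),

$$E\sum_i(\theta-p_i')_+N_i\le(h+1)F[0,\theta)\sum_iP(O_i).$$

Since $\pi\sum_iP(O_i)=P(D\le n)$, the expected number of failures is at most

$$n(1-a)+(a-\theta)E\min(D,n)+\frac{(h+1)F[0,\theta)}\pi P(D\le n).$$

Lemma 4 completes the proof. $\square$

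### 2.3. Bounds for All Priors and Horizons

Our examples start from a prior whose inferior arms never succeed:

$$R_n\big((1-q)\delta_0+q\delta_x\big)\le\frac{1-q}q .\tag{9}$$

To see this, try new arms once each until one succeeds, and keep that arm. On average at most $(1-q)/(qx)$ inferior arms are tried, each at regret $x$.

**Theorem 1.** *For all $n$ and $F$, $\overline V_n(F)\le4V_n(F)$. The factor $4$ cannot be replaced by $1.28$.*

*Proof.* Write $V=V_n(F)$, $\zeta=V/n$ and $\mu=1-p$. We may assume $0<\zeta<1/2$. Take $\beta=2\zeta$ and $h=0$. The maximal inequality for averages of i.i.d. variables gives $S(p)\ge(1-\mu/\beta)_+$.

Under $H\succeq F$, the strategy opens on average at most $1/\int S\,dH$ arms. By (5), an opened arm contributes at most $\chi(\mu)=\min\{1,n(\mu-\beta)_+\}$ expected failures in excess of rate $\beta$. Using monotonicity in $\mu$, we obtain

$$V_n(H)\le2V+\frac{\int\chi(\mu)\,dF}{\int(1-\mu/\beta)_+\,dF}.$$

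The denominator is positive because $F[1-\zeta,1]>0$.

For $t\ge0$ we have $\min(1,t)\le2(V+t)/(1+2V+t)$. With $t=n(\mu-\beta)$, this gives $\chi(\mu)\le2n(\mu-\zeta)_+/(1+n\mu)$. By (3),

$$\int\chi\,dF\le2n\int(\zeta-\mu)_+\,dF\le2V\int(1-\mu/\beta)_+\,dF .$$

Hence $V_n(H)\le4V$.

For the second assertion, let $q=1/j$, $n=2j^2$, and

$$F=(1-q)\delta_0+q\delta_{1-q},\qquad H=(1-q)\delta_{1-3q}+q\delta_{1-q}.$$

By (9), $V_n(F)\le3j$. Since $I(1-q,1-3q)\sim(2-\log3)q$, Lemma 3 gives

$$\liminf_{j\to\infty}\frac{V_n(H)}j\ge2+\frac{2(1-9e^{-4})}{2-\log3}>3.85>3\times1.28.\qquad\square$$

The increase can be much larger when measured against the regret. The next theorem gives its sharp size.

**Theorem 2.** *(i) Let $n$ and $F$ be arbitrary, $V=V_n(F)$, $v=V(1-V/n)$ and $R\ge\max\{1,R_n(F)\}$. Then*

$$\overline V_n(F)-V_n(F)\le\kappa\sqrt{vR}+2v^{1/4}R^{3/4}+9R.$$

*(ii) Fix $0<x<1$. If $R\to\infty$ and $R/n\to0$, then*

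$$\sup\{\overline V_n(F)-V_n(F):\ x^*=x,\ R_n(F)\le R\}\sim\kappa\sqrt{x(1-x)nR}.$$

*Proof.* (i) The cases $V=0$ and $V=n$ are trivial. Otherwise put

$$\lambda=1-V/n,\quad z=(v/R)^{1/4},\quad c=\sqrt{y_0/2},\quad A=R(cz^2+1),\quad\theta=\lambda-A/n.$$

The left side of (3) is at most $(R/n)F[\lambda,1]$. The right side is at least $F[0,\theta)A/\{n(1+R+A)\}$. Thus

$$Q:=\frac{F[0,\theta)}{F[\lambda,1]}\le R\left(1+\frac2{1+cz^2}\right).$$

Let $g=g(\lambda)=v/(2A)+1/3$ and $h=\sqrt g$. By (6), Lemma 5 applies with $w=h/(h+g)$ on $[\lambda,1]$ and $w=0$ elsewhere. As $a\ge\lambda$, the Lipschitz property of $M$ gives

$$\overline V_n(F)\le V+M(A,B),\qquad B=Q(1+\sqrt g)^2.$$

Now $g\le z^2/(2c)+1/3$ and $c=0.792\ldots$. Hence

$$(1+\sqrt g)^2\le\frac{z^2}{2c}+2z+\frac52,\qquad (1+\sqrt g)^2\le2+2g\le\frac83(1+cz^2).$$

With $B_0=Rz^2/(2c)$, it follows that $B\le B_0+2Rz+8R$. Also $A=y_0B_0+R$. By (8),

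$$M(A,B)\le KB_0+2Rz+9R,$$

and $KB_0=\kappa\sqrt{vR}$.

(ii) Put $\sigma^2=x(1-x)$. The upper bound follows from (i), since $v\sim n\sigma^2$ uniformly over the priors considered.

For the lower bound, take $q=1/R$, $d=\sigma\sqrt{2y_0R/n}$, and

$$F=(1-q)\delta_0+q\delta_x,\qquad H=(1-q)\delta_{x-d}+q\delta_x .$$

By (9), $R_n(F)\le R=o(\sqrt{nR})$. Since $I(x,x-d)\sim d^2/(2\sigma^2)$, we have $nk\to y_0$ in Lemma 3. Therefore

$$R_n(H)\ge(1+o(1))\,nd\,\frac{1-e^{-y_0}}{y_0}=(\kappa+o(1))\sigma\sqrt{nR}.\qquad\square$$

**Remark 2:** The upgrades of $(1-q)\delta_0+q\delta_x$ are exactly the priors with mass at least $q$ on $[x,1]$, and the strategy in (i) does not depend on the upgrade. So a player who knows only this fact about the prior has minimax expected number of failures

$$n(1-x)+(\kappa+o(1))\sqrt{x(1-x)n/q},$$

for fixed $x\in(0,1)$, as $q\to0$ and $nq\to\infty$. In the worst case, being told the entire prior does not improve the constant.

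## 3. The Worst Upgrade of a Given Prior

In this section $F$ is fixed, $0<x^*<1$, and $F$ has no atom at $x^*$. Let $\Delta=x^*-p$ for $p$ drawn from $F$, and put

$$\sigma^2=x^*(1-x^*),\qquad\Phi(t)=P(\Delta\le t),\qquad\psi(\varepsilon)=E\{(\varepsilon-\Delta)_+^2\}.$$

Define $\varepsilon_n>0$ by

$$\psi(\varepsilon_n)=\frac{\sigma^2}{2n}.\tag{10}$$

Then $\varepsilon_n\to0$. The ratio $\psi(\varepsilon)/\varepsilon^2$ is nondecreasing and at most $1$, so $n\varepsilon_n\to\infty$.

**Theorem 3.** *If $0<x^*<1$ and $F$ has no atom at $x^*$, then*

$$1\le\liminf_{n\to\infty}\frac{\overline R_n(F)}{n\varepsilon_n}\le\limsup_{n\to\infty}\frac{\overline R_n(F)}{n\varepsilon_n}\le c_*=1.2763\ldots.$$

*Both bounds are attained. If $\Phi(st)/\Phi(t)\to0$ as $t\downarrow0$ for every $s\in(0,1)$, the limit is $1$. If $\Phi(st)/\Phi(t)\to1$ for every such $s$, the limit is $c_*$.*

The two cases include $\Phi(t)=e^{-1/t}$ and $\Phi(t)=1/\log(1/t)$ near zero, respectively.

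*Proof. Lower bound.* We include a parameter $\omega\in(0,1]$ for later use. Fix $0<\gamma<1$ and $\eta>0$ with $(1+\eta)\gamma^2<1$. Put

$$\varepsilon=\gamma\sqrt\omega\,\varepsilon_n,\qquad\lambda=x^*-\varepsilon,\qquad b(p)=2\lambda-p .$$

Let $\Gamma_n$ be the image under $b$ of the measure (4), formed with $F$ in place of $H$. It is carried by $[x^*-2\varepsilon,\lambda)$.

Uniformly for $\lambda<p\le x^*$, we have $I(p,b(p))=(2+o(1))(p-\lambda)^2/\sigma^2$. The total mass of $\Gamma_n$ therefore satisfies

$$|\Gamma_n|\le L\Phi(\varepsilon)+(1+\eta+o(1))\frac{2n\psi(\varepsilon)}{\sigma^2}\le(1+\eta)\gamma^2\omega+o(1).$$

Since $F[0,x^*-2\varepsilon)\to1$, for large $n$ we can remove mass $|\Gamma_n|/\omega$ from $F$ below $x^*-2\varepsilon$ and add the measure $\Gamma_n/\omega$. The result $H_{n,\omega}$ is an upgrade of $F$ that agrees with $F$ above $\lambda$.

For $\omega=1$, Lemma 2 gives $R_n(H_{n,1})\ge\gamma n\varepsilon_n$. Now let $\gamma\uparrow1$.

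*Upper bound.* Write $\varepsilon=\varepsilon_n$. Let $Z$ have the law of $1-\Delta/\varepsilon$ given $\Delta\le\varepsilon$. Put $u=EZ$ and $u_2=EZ^2$, so that $0<u^2\le u_2\le u$. Eq. (10) becomes

$$2n\varepsilon^2\Phi(\varepsilon)u_2=\sigma^2.\tag{11}$$

Choose

$$r=\sqrt{u^2+(y_0-1)u_2},\qquad\theta=x^*-\varepsilon(1-u+r),\qquad h=\varepsilon^{-1/2}.$$

On $\{\Delta\le\varepsilon\}$ we have $p-\theta=\varepsilon(Z-u+r)\in(0,3\varepsilon]$. By (6), there are constants $\sigma_n^2\to\sigma^2$ such that

$$w(p)=\frac{2h(p-\theta)}{\sigma_n^2}\,1\{x^*-\varepsilon\le p\le x^*\}\le S(p).$$

Note that $E(Z-u+r)=r$ and $E(Z-u+r)^2=y_0u_2$. By (11), the quantities in Lemma 5 satisfy

$$a-\theta=\frac{\varepsilon y_0u_2}r,\qquad\frac{h+1}\pi=(1+o(1))\frac{n\varepsilon u_2}r .$$

Since $u_2/r\le1$, Lemma 5 and (8) give

$$\frac{\overline R_n(F)}{n\varepsilon}\le1-u+\frac{u^2+(K-1)u_2}r+o(1).\tag{12}$$

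Put $z=u_2/u^2-1$, so that $0\le uz\le1-u$. The fraction on the right of (12) is $u$ times the left side of the inequality

$$\frac{K+(K-1)z}{\sqrt{y_0+(y_0-1)z}}\le c_*+(c_*-1)z .$$

To verify this inequality, divide by $c_*$ and square. We have $1-1/K<0.31$, $1-1/c_*>0.21$ and $1-1/y_0>0.2$. It is therefore enough that

$$(1+0.31z)^2\le(1+0.21z)^2(1+0.2z),$$

which holds coefficient by coefficient. Thus the right side of (12) is at most

$$1-u+uc_*+(c_*-1)(1-u)+o(1)=c_*+o(1).$$

*Attainment.* In the first case $Z\to0$ in probability, so $u_2\to0$. The fraction on the right of (12) is at most $K\sqrt{u_2/(y_0-1)}\to0$. Hence the limit is $1$.

In the second case $Z\to1$ in probability, so $\Phi(\varepsilon)\sim\sigma^2/(2n\varepsilon^2)$ by (11). Let $d=2\sqrt{y_0}\,\varepsilon$. Raise every arm with $\Delta\le d$ to $x^*$, and every other arm to $x^*-d$. In Lemma 3 we then have $q=\Phi(d)\sim\Phi(\varepsilon)\to0$ and $nk\to y_0$. Therefore

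$$\overline R_n(F)\ge(1+o(1))\,nd\,\frac{1-e^{-y_0}}{y_0}=(c_*+o(1))n\varepsilon.\qquad\square$$

These upgrades depend on $n$. A single upgrade can do almost as much harm at infinitely many horizons.

**Theorem 4.** *Under the assumptions of Theorem 3, let $\xi_n\to0$. There is one $H\succeq F$, with the same endpoint, such that $R_n(H)\ge\xi_nn\varepsilon_n$ for infinitely many $n$.*

*Proof.* Use the preceding lower-bound construction with $\gamma=1/2$. Start with $t_1=1$. Given $t_j$, choose $n_j$, larger than its predecessors, so that:

- $H_j=H_{n_j,\,t_j/2}$ is defined;
- its level $\lambda_j$ exceeds the earlier levels;
- $\sqrt{t_j/8}\;n\varepsilon_n-1\ge\xi_nn\varepsilon_n$ at $n=n_j$.

Then set $t_{j+1}=\min(t_j/2,n_j^{-2})$. Define

$$H=\sum_{i\ge1}(t_i-t_{i+1})H_i,\qquad H^{(j)}=\sum_{i\le j}(t_i-t_{i+1})H_i+t_{j+1}F .$$

Both are upgrades of $F$ with endpoint $x^*$.

The prior $H^{(j)}$ agrees with $F$ above $\lambda_j$. It dominates $\Gamma_{n_j}$ because $t_j-t_{j+1}\ge t_j/2$. By Lemma 2, its regret at horizon $n_j$ is at least $\sqrt{t_j/8}\;n_j\varepsilon_{n_j}$.

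The total variation distance between $H$ and $H^{(j)}$ is at most $n_j^{-2}$. At most $n_j$ arms are used and at most $n_j$ failures occur, so the two values of $V_{n_j}$ differ by at most $1$. The third condition on $n_j$ finishes the proof. $\square$

Suppose now that $\Phi(t)\asymp t^\nu$ as $t\downarrow0$, for some $\nu>0$. Under this condition Wang et al. (2008) give a strategy with regret $O(n^{\max\{1/2,\,\nu/(\nu+1)\}}\log^2n)$. On the other hand, (10) gives $n\varepsilon_n\asymp n^{(\nu+1)/(\nu+2)}$, whose exponent is strictly larger. Theorem 3, and Theorem 4 with $\xi_n=(\log n)^{-1/2}$, yield the following.

**Corollary 1.** *If $0<x^*<1$ and $\Phi(t)\asymp t^\nu$ for some $\nu>0$, then*

$$\overline V_n(F)-V_n(F)\asymp n^{(\nu+1)/(\nu+2)}.$$

*Moreover, one fixed $H\succeq F$ satisfies $V_n(H)-V_n(F)\ge n^{(\nu+1)/(\nu+2)}/\log n$ for infinitely many $n$.*

**Example 1:** Let $F$ be uniform on $(0,1/2)$. Then $\psi(\varepsilon)=2\varepsilon^3/3$ for small $\varepsilon$, and $n\varepsilon_n=(3/16)^{1/3}n^{2/3}$ for large $n$. The Bayes regret is $O(\sqrt n\log^2n)$, but

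$$0.57\,n^{2/3}\le\overline V_n(F)-V_n(F)\le0.74\,n^{2/3}$$

for all large $n$.

## 4. Assessment for Beta Priors

When $x^*=1$, regret and failures coincide, and Theorem 1 rules out an increase in order. The leading constant can still increase.

Suppose that $\mu=1-p$ has a density asymptotic to $C\mu^{\nu-1}$ at zero, with $C,\nu>0$. Every beta prior has this property. Let $\zeta_n$ solve $nE(\zeta_n-\mu)_+=1$. Then

$$V_n(F)\sim n\zeta_n$$

(Bonald and Proutière, 2013; Chan and Hu, 2018, Lemma 2 and Theorem 1). In particular, $V_n(F)\sim\sqrt{2n}$ for the uniform prior on $(0,1)$.

**Theorem 5.** *Under this density condition, $\liminf_n\overline V_n(F)/V_n(F)>1$. For the uniform prior on $(0,1)$, $\overline V_n(F)\ge\sqrt{2.09\,n}$ for all large $n$.*

*Proof.* Fix $\rho>1$ and $c>0$, and put $\zeta=c\zeta_n$. Let $H$ be the law of $\max(p,1-\rho\zeta)$. It is an upgrade of $F$, and its atom at $b=1-\rho\zeta$ has mass tending to $1$.

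We apply Lemma 2 with $\lambda=1-\zeta$ and this constant $b$. Uniformly for $0<u<1$,

$$I(1-u\zeta,b)=\zeta\{\rho-u-u\log(\rho/u)+o(1)\}.$$

Also $nE(\zeta-\mu)_+\to c^{\nu+1}$. When the prior is weighted by $(\zeta-\mu)_+$, the ratio $\mu/\zeta$ converges in law to a beta$(\nu,2)$ variable $U$. So the total mass of (4) tends to $(1+\eta)c^{\nu+1}J_\rho$, where

$$J_\rho=\frac{\rho-EU-E\{U\log(\rho/U)\}}{\rho-1}>0.$$

If $c^{\nu+1}J_\rho<1$, then for small $\eta$ and large $n$ the lemma gives $V_n(H)\ge cn\zeta_n$. Hence

$$\liminf_n\overline V_n(F)/V_n(F)\ge J_\rho^{-1/(\nu+1)}.$$

The right side exceeds $1$ as soon as $EU\log\rho\ge1$.

For the uniform prior, $EU=1/3$ and $E\{U\log(1/U)\}=5/18$. Taking $\rho=8$ gives

$$\liminf_n\frac{\overline V_n(F)^2}n\ge\frac{14}{8-11/18-\log2}=2.0908\ldots.\qquad\square$$

**Remark 3:** For the uniform prior, this upgrade repairs every link until its loss probability is at most about $11.6/\sqrt n$. The average link then almost never fails, whereas before it lost half its packets. Yet for large $n$ the optimal router loses at least $2\%$ more packets on average.

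## 5. Concluding Remarks

Improving the arms can hurt an optimal player who knows the new prior. For a fixed endpoint in $(0,1)$ and $1\ll R\ll n$, a regret of $R$ can grow to $(\kappa+o(1))\sqrt{x^*(1-x^*)nR}$, and no further. For a given prior with no atom at such an endpoint, Eq. (10) determines the regret under the worst upgrade asymptotically within the factor $c_*$. Every upper bound is achieved by a rate strategy that never recalls an arm and does not know the upgrade.

Three constants remain undetermined. The best factor in Theorem 1 lies between $1.28$ and $4$. For power-law tails, we have not shown that the ratio in Theorem 3 converges or found its limit. For beta priors, we do not claim that the increase in Theorem 5 is the largest possible.
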